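# On the Cutoff of the Gibbs Sampler in $R^d$

Claude

*Autonomous unpublished manuscript*

We consider the systematic scan Gibbs sampler for a density proportional to $e^{-V}$ on $R^d$, where $d\ge2$ and $I\le\nabla^2V\le\kappa I$. For fixed $d$, cutoff holds for every such $V$, along every sequence of starting points whose mixing times diverge, if and only if $\kappa\le(\sqrt d+1)/(\sqrt d-1)$. Below this value, the mixing time differs by a bounded amount from the time that coordinate descent takes to reach the unit ball. At this value the worst difference is logarithmic in that time. Above it we bound the width of the transition, and show that every limit profile within the bound occurs after an arbitrarily small increase of $\kappa$. When the dimension grows, cutoff can fail from the mode for every $\kappa>1$.

AMS subject classifications: 60J05, 60J22, 65C05.

Key words and phrases: Gibbs sampler, cutoff, mixing time, coordinate descent, log-concave density, nonlinear autoregression.

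## 1. INTRODUCTION

The Gibbs sampler simulates a distribution $\mu\propto e^{-V}$ by resampling the coordinates in turn. Coordinate descent minimizes $V$ by optimizing them in turn. Hwang and Sheu [8] represented the first algorithm as the second plus errors with Gaussian tails, and deduced geometrical convergence when $I\le\nabla^2V\le\kappa I$.

Their representation suggests a finer question. If both algorithms start from the same distant point, does the sampler reach equilibrium when the descent reaches the mode? Let $P$ be the transition kernel of one sweep of the sampler, and let $T$ be one sweep of the descent. Put

$$D_x(n)=\sup_A|P^n(x,A)-\mu(A)|,\qquad t_\varepsilon(x)=\min\{n:D_x(n)\le\varepsilon\},\qquad \tau(x)=\min\{n:|T^nx|\le1\}.$$

We ask whether $t_\varepsilon(x)$ is close to $\tau(x)$ for all $0<\varepsilon<1$. This would imply *cutoff*, which means that $t_\varepsilon(x_j)/t_{1-\varepsilon}(x_j)\to1$ for all $\varepsilon$, along starting points $x_j$ whose mixing times diverge.

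Let us recall what is known. For a Gaussian target the sampler is a linear autoregression whose mean follows the descent [1, 12]. For strongly log-concave targets, upper bounds on the mixing time are given in [2] for the random scan and in [6] for both scans. These bounds do not decide whether cutoff occurs.

Cutoff has been proved for small random perturbations of strongly stable flows [3] and for the heat-bath dynamics of one-dimensional convex interfaces [4]. Under a product condition it holds for nonnegatively curved diffusions [13], and for the Langevin dynamics and the proximal sampler with log-concave targets [11]. The proximal sampler is a particular two-block Gibbs sampler. One might therefore expect strong log-concavity to give cutoff for the Gibbs sampler in general.

The answer depends on the position of $\kappa$ relative to

$$\kappa_d=\frac{\sqrt d+1}{\sqrt d-1}.$$

For fixed $d\ge2$ we prove the following.

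* If $\kappa<\kappa_d$, then $t_\varepsilon(x)=\tau(x)+O(1)$, uniformly in $V$ and $x$.
* If $\kappa=\kappa_d$, then $t_\varepsilon(x)=\tau(x)+O(\log(2+\tau(x)))$, and a window of this order occurs.
* If $\kappa>\kappa_d$, cutoff fails for some $V$ and some starting points. The ratio $t_\varepsilon/t_{1-\varepsilon}$ is still asymptotically at most a constant $M(\kappa)$, defined in (2.6).

In the last case, for $\kappa_d<\kappa_0<\kappa$, the tail function of any distribution on $[1,M(\kappa_0)]$ is a scaling limit of $D_x(\cdot)$ for some $V$. For $d=2$ the threshold is $3+2\sqrt2$, and above it the best constant is

$$M(\kappa)=\frac{\log(1-q)}{\log q},\qquad q=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2. \tag{1.1}$$

If the dimension may grow, every distribution with bounded support in $[1,\infty)$ occurs in this way, for any $\kappa>1$ and with the sampler started at the mode. The negative results concern specified starting points, not the worst point of a large ball about the mode.

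The proofs rest on the difference between two kinds of contraction. It is shown in [8, Corollary 3.4] that an iterate of the descent halves the distance to the mode, and this suffices for geometrical convergence. When $\kappa>\kappa_d$, however, two orbits can separate exponentially while both approach the mode. The noise is then amplified until it is as large as the orbit, and it can select among routes of different durations.

Several ingredients are borrowed. The condition $\kappa<\kappa_d$ makes every admissible Hessian strictly diagonally dominant, so contraction in this range is of the classical Dobrushin type; see [15]. Routes of different durations are the mechanism of Aldous's example of a chain without cutoff [10, Chapter 18]. Building convex functions from prescribed local data is standard in the worst-case analysis of optimization methods [14].

Section 2 contains the assumptions and the basic estimates. The main results are in Section 3, and the examples are constructed in Section 4. Three quoted theorems are stated in the Appendix.

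## 2. ASSUMPTIONS AND BASIC ESTIMATES

Fix $d\ge2$ and $\kappa>1$. We assume:

**(A)** $V$ is smooth, $I\le\nabla^2V\le\kappa I$ on $R^d$, and $V(0)=\min V=0$.

Bounds $\alpha_1I\le\nabla^2V\le\alpha_2I$ reduce to (A), with $\kappa=\alpha_2/\alpha_1$, by a translation and a dilation. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\kappa$. We write $\|\cdot\|$ for the total variation distance, normalized as in $D_x$, and $B(p,r)$ for a closed ball. Condition (A) gives

$$\tfrac12|x|^2\le V(x)\le\tfrac\kappa2|x|^2,\qquad 2V\le|\nabla V|^2\le2\kappa V,\qquad \int|x|^2d\mu\le d. \tag{2.1}$$

In particular $\sqrt V$ is Lipschitz.

Number the single-coordinate updates $i=1,2,\dots$. For any integer $i$, let $k(i)\in\{1,\dots,d\}$ be congruent to $i$ modulo $d$. Let $\phi_k$ be the minimizer of $V$ in the coordinate $k$, as a function of the other coordinates.

At update $i$ the descent replaces the coordinate $k(i)$ by $\phi_{k(i)}$. The sampler draws it from its conditional law under $\mu$, and we write the result as $\phi_{k(i)}+\xi_i$. After $dn$ updates the two states are $T^nx$ and $X^{(n)}$. The point $Tx$ does not depend on $x_1$, and its last $d-1$ coordinates define the map $\Psi:R^{d-1}\to R^{d-1}$ of [8].

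Define positive numbers $\rho,\lambda,\Lambda,s_n$ by

$$\rho=\frac{\kappa-1}{2\sqrt\kappa},\qquad \rho^2\sum_{l=1}^{d-1}\lambda^{-2l}=1,\qquad \Lambda=\lambda^d,\qquad s_n=1+\Lambda+\dots+\Lambda^n. \tag{2.2}$$

The number $\Lambda$ increases strictly with $\kappa$. It equals $1$ when $\rho^2(d-1)=1$, that is, when $\kappa=\kappa_d$.

The first lemma is a form of Wielandt's inequality.

**LEMMA 2.1.** *We have $|\nabla\phi_k|\le\rho$. Conversely, let $h=2\kappa/(\kappa+1)$. For every unit vector $v\perp e_k$ there is a symmetric matrix $H$ with $I\le H\le\kappa I$ and $He_k=h(e_k-\rho v)$.*

*Proof.* Let $H$ be the Hessian at the minimizer, and let $u=H_{kk}$. Since $(H-I)(\kappa I-H)\ge0$, we have $(H^2)_{kk}\le(\kappa+1)u-\kappa$. Implicit differentiation gives

$$|\nabla\phi_k|^2=\frac{(H^2)_{kk}-u^2}{u^2}\le\frac{(u-1)(\kappa-u)}{u^2}\le\rho^2,$$

and the last inequality is an equality at $u=h$.

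For the converse, let $H$ act on the orthonormal pair $e_k,v$ by

$$\begin{pmatrix}h&-\rho h\\-\rho h&\kappa+1-h\end{pmatrix},$$

and as the identity on the orthogonal complement. This block has trace $\kappa+1$ and determinant $\kappa$. ∎

**LEMMA 2.2.** *Given the past, $\xi_i$ has a density between $(2\pi)^{-1/2}e^{-\kappa t^2/2}$ and $(\kappa/2\pi)^{1/2}e^{-t^2/2}$. Suppose that, on the line of the update, $V$ has constant second derivative $u$ within distance $R$ of its minimizer. Then the law of $\xi_i$ is within $Ce^{-R^2/2}$ of $N(0,1/u)$ in total variation.*

*Proof.* At distance $|t|$ from the minimizer on the line, $V$ exceeds its minimum by an amount between $t^2/2$ and $\kappa t^2/2$. This gives the first statement, as in [8, Lemma 2.3]. In the second, the two densities are proportional on $[-R,R]$, and each has mass at most $Ce^{-R^2/2}$ outside. ∎

**LEMMA 2.3.** *For all $x,x'$ and $n$,*

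$$\big(E_x|X^{(n)}-T^nx|^2\big)^{1/2}\le Cs_n,\qquad |T^nx-T^nx'|\le C\Lambda^n|x-x'|.$$

*These bounds do not require the minimum of $V$ to be at $0$.*

*Proof.* Let $\delta_i$ be the difference between the values that the sampler and the descent assign at update $i$, with $\delta_i=0$ for $i\le0$. By Lemmas 2.1 and 2.2, the numbers $b_i=(E\delta_i^2)^{1/2}$ satisfy

$$b_i\le\rho\,(b_{i-1}^2+\dots+b_{i-d+1}^2)^{1/2}+C_1. \tag{2.3}$$

We claim that $b_i\le C_1\sum_{t=1}^i\lambda^{i-t}$. If this holds before $i$, then $b_{i-l}\le C_1\lambda^{-l}\sum_{t=1}^{i-1}\lambda^{i-t}$ for $l\ge1$. Now (2.2) and (2.3) give the claim at $i$. The first bound follows, because $X^{(n)}-T^nx$ has coordinates $\delta_{dn-d+1},\dots,\delta_{dn}$.

For two descents, the absolute differences satisfy (2.3) with $C_1=0$. The same induction bounds them by $C\lambda^i|x-x'|$. ∎

The next lemma is an explicit version of [8, Lemma 3.3].

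**LEMMA 2.4.** *Let $\theta^2=d\kappa^2/(1+d\kappa^2)$. Any $d$ consecutive updates of the descent multiply $V$ by at most $\theta^2$.*

*Proof.* Suppose that they lead from $x$ to $y$. Strong convexity gives $V(x)-V(y)\ge|x-y|^2/2$. Each partial derivative of $V$ vanishes at a point within $|x-y|$ of $y$. Hence

$$2V(y)\le|\nabla V(y)|^2\le d\kappa^2|x-y|^2\le2d\kappa^2(V(x)-V(y)).\qquad∎$$

Let $g_n$ be the supremum of $(V(T^nx)/V(x))^{1/2}$ over all $x\ne0$ and all $V$ satisfying (A). This sequence is submultiplicative. The worst rate of the descent is

$$\gamma=\gamma(\kappa)=\lim_n g_n^{1/n}=\inf_n g_n^{1/n}. \tag{2.4}$$

With $q$ as in (1.1), we have

$$q\le\gamma\le\theta<1,\qquad\text{and }\gamma=q\text{ if }d=2. \tag{2.5}$$

Indeed, for $V=\frac{\kappa+1}4|x|^2+\frac{\kappa-1}2x_1x_2$ each sweep multiplies $x_2$ by $q$. If $d=2$, every update after the first is a gradient step with exact line search, so Theorem A3 gives $\gamma\le q$. Finally set

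$$M(\kappa)=1+\frac{\max(\log\Lambda,0)}{\log(1/\gamma)}. \tag{2.6}$$

This function is nondecreasing, and $M(\kappa)>1$ exactly when $\kappa>\kappa_d$. For $d=2$ we have $\Lambda=\rho^2=q/(1-q)$, which gives (1.1).

**LEMMA 2.5.** (i) *For $\gamma<\gamma'<1$ there is $C=C(d,\kappa,\gamma')$ such that*

$$|T^nx|\le C\gamma'^n|x|,\qquad E_x|X^{(n)}|\le C(\gamma'^n|x|+1).$$

(ii) *We have $D_x(n)\le C(1+|x|)e^{-cn}$.*

*Proof.* The bound on $T^nx$ follows from (2.1) and (2.4). Since $\sqrt V$ is Lipschitz, Lemma 2.3 gives

$$E_x\sqrt{V(X^{(n)})}\le g_n\sqrt{V(x)}+Cs_n. \tag{2.7}$$

Choose $N$ with $g_N\le\gamma'^N$ and iterate (2.7) in blocks of length $N$. This proves (i).

For $n=1$, (2.7) is a drift condition, since $g_1\le\theta$. Also $|\phi_k(w)|\le\rho|w|$. By Lemma 2.2, the transition density is therefore bounded below on bounded subsets of $R^d\times R^d$, uniformly in $V$. Theorem A1 gives (ii). ∎

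Part (ii) is the geometrical convergence of [8], with the uniformity that we need.

## 3. CUTOFF OF THE GIBBS SAMPLER

The relevant time is the first one at which the descent meets the bound on the accumulated noise:

$$m(x)=\min\{n\ge0:|T^nx|\le s_n\}.$$

**THEOREM 3.1.** *Assume* (A). *Let $0<\varepsilon<1$ and $\gamma<\gamma'<1$. There is $C=C(d,\kappa,\varepsilon,\gamma')$ such that, with $m=m(x)$, both $t_\varepsilon(x)$ and $\tau(x)$ belong to*

$$\Big[\,m-C,\ \ m+\frac{\log s_m}{\log(1/\gamma')}+C\,\Big].$$

*Proof.* Since $s_n\ge1$, we have $\tau\ge m$. Lemma 2.5(i), applied at $T^mx$, gives the upper bound on $\tau$.

By Lemma 2.3, $E_x|X^{(m)}|\le Cs_m$. Put $l=\lceil\log s_m/\log(1/\gamma')\rceil$. Lemma 2.5(i) gives $E_x|X^{(m+l)}|\le C$. Lemma 2.5(ii) then gives $D_x(m+l+n)\le Ce^{-cn}$. This proves the upper bound on $t_\varepsilon$.

Let $0\le n<m$ and put $R=\kappa^{-1/2}\theta^{n+1-m}$. Since $|T^{m-1}x|>s_{m-1}\ge s_n$, Lemma 2.4 and (2.1) show that $|T^nx|\ge Rs_n$. Chebyshev's inequality gives

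$$P_x(|X^{(n)}|\le R/2)\le C/R^2,\qquad \mu(|y|>R/2)\le4d/R^2.$$

Thus $D_x(n)\ge1-C/R^2$, which exceeds $\varepsilon$ once $m-n$ is large. ∎

**COROLLARY 3.2.** *Assume* (A) *and let $0<\varepsilon,\varepsilon'<1$.*

(i) *If $\kappa<\kappa_d$, then $|t_\varepsilon(x)-\tau(x)|\le C(d,\kappa,\varepsilon)$.*

(ii) *If $\kappa=\kappa_d$, then $|t_\varepsilon(x)-\tau(x)|\le C(d,\varepsilon)\log(2+\tau(x))$.*

(iii) *For any $\kappa$, if one of $t_\varepsilon(x_j)$, $t_{\varepsilon'}(x_j)$, $\tau(x_j)$ tends to infinity, then all three do, and the ratio of any two has upper limit at most $M(\kappa)$.*

*Proof.* The sequence $s_m$ is bounded in case (i), and equals $m+1$ in case (ii). In general $\log s_m=m\max(\log\Lambda,0)+O(\log(2+m))$. For (iii), use this in Theorem 3.1 and let $\gamma'\downarrow\gamma$. ∎

*Remark.* As in [8], the density may be multiplied by a function bounded above and below by positive constants, with $T$ still defined by $V$. The density bounds in Lemma 2.2 and the moment bound in (2.1) change by constant factors. Theorem 3.1 and Corollary 3.2 remain valid, with constants that also depend on these factors.

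The main result shows that the freedom left by Theorem 3.1 is real.

**THEOREM 3.3.** *Let $\kappa\ge\kappa_d$, let $1<\kappa_0<\kappa$, and let $\gamma_0=\gamma(\kappa_0)$. Put*

$$h_n=\begin{cases}\Lambda^n,&\kappa>\kappa_d,\\ \sqrt n,&\kappa=\kappa_d,\end{cases}\qquad L_n=\frac{\log h_n}{\log(1/\gamma_0)}.$$

*Let $\nu$ be a probability measure on $[0,1]$ and let $\beta_0\in[0,1]$. Then there are a function $V$ satisfying* (A), *a number $c_0>0$, points $x_j$ with $|x_j|\to\infty$, and integers $n_j\to\infty$ with the following properties.*

(i) *Let the initial laws $\pi_j$ satisfy $\pi_j(B(x_j,c_0|x_j|))\to1$. If nonnegative integers $m_j$ satisfy $(m_j-n_j)/L_{n_j}\to t\in R$, and $\nu(\{t\})=0$, then*

$$\|\pi_jP^{m_j}-\mu\|\to\nu((t,\infty)).$$

(ii) *We have $(\tau(x_j)-n_j)/L_{n_j}\to\beta_0$.*

(iii) *For every $l\ge1$, the Lipschitz constant of $\Psi^l$ is at least $\Lambda^l$.*

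The proof occupies Section 4. We first draw the consequences.

**COROLLARY 3.4.** (i) *If $\kappa=\kappa_d$, there are $V$ satisfying* (A) *and points with $\tau(x_j)\to\infty$ such that, for each $\varepsilon<1/2$ and all large $j$,*

$$t_\varepsilon(x_j)-t_{1-\varepsilon}(x_j)\ge c\log\tau(x_j).$$

(ii) *Let $\kappa_d<\kappa_0<\kappa$. Let $\nu$ be a probability measure on $[1,M(\kappa_0)]$, and let $\beta$ lie in this interval. There are $V$ satisfying* (A), *points $x_j$ and integers $n_j\to\infty$ such that $\tau(x_j)/n_j\to\beta$ and*

$$D_{x_j}(\lfloor tn_j\rfloor)\to\nu((t,\infty))\qquad\text{whenever }t>0,\ \nu(\{t\})=0.$$

*The same limit holds for initial laws as in Theorem* 3.3(i).

(iii) *Cutoff holds for every $V$ satisfying* (A), *along every sequence of starting points with diverging mixing times, if and only if $\kappa\le\kappa_d$.*

*Proof.* For (i), apply Theorem 3.3 with equal masses at $0$ and $1$. For (ii), the ratio $L_n/n$ is a constant not smaller than $M(\kappa_0)-1$, so an affine change of variable reduces the statement to Theorem 3.3. Part (iii) follows from (ii) and Corollary 3.2. ∎

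Thus the constant $M(\kappa)$ in Corollary 3.2 is optimal wherever $M$ is left-continuous. This covers all but countably many $\kappa$, and every $\kappa$ when $d=2$. Taking for $\nu$ a point mass shows that the sampler can be either faster or slower than the descent by the factor $M(\kappa_0)$.

Lemma 2.3 and Theorem 3.3(iii) also settle the contraction property of $\Psi$. It has a strictly contracting iterate in the Lipschitz sense, for every $V$ satisfying (A), exactly when $\kappa<\kappa_d$.

In growing dimension a distant starting point is not needed.

**THEOREM 3.5.** *Let $\kappa>1$, and let $\nu$ be a probability measure with bounded support in $[1,\infty)$. There are $d_j\to\infty$, $n_j\to\infty$, and functions $V_j$ on $R^{d_j}$ satisfying* (A), *whose Gibbs samplers started at the mode satisfy*

$$D_0(\lfloor tn_j\rfloor)\to\nu((t,\infty))\qquad\text{whenever }t>0,\ \nu(\{t\})=0.$$

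*Proof.* Fix $1<\kappa_0<\kappa_1<\kappa$. As $d\to\infty$ we have $\lambda^2\to1+\rho^2$ by (2.2), so $M(\kappa_0)\to\infty$ by (2.5). Choose $d$ so that $M(\kappa_0)$ exceeds the support of $\nu$. Take $V,x_j,n_j$ from Corollary 3.4(ii), with $\kappa_1$ in place of $\kappa$. After a dilation, the eigenvalues of $\nabla^2V$ lie in a compact subinterval of $(1,\kappa)$.

Fix $j$ and define $\ell\in R^d$ by $\ell_k=\partial_kV(x_{j,1},\dots,x_{j,k},0,\dots,0)$. One sweep of the descent for $V-\langle\ell,\cdot\rangle$ takes $0$ to $x_j$. Let $\pi_j$ be the law of one sweep of the corresponding sampler, started at $0$. Lemma 2.3 gives $\int|x-x_j|^2d\pi_j\le C$, so the $\pi_j$ are admissible initial laws.

Let $a=(\kappa+1)/2$. Choose a smooth function $\chi$, supported in $(\frac12,\frac32)\times(-1,1)$ and equal to $1$ near $(1,0)$. For $y\in R^{2N}$ and $x\in R^d$ put

$$V_j(y,x)=\frac a2|y|^2+V(x)-\chi\Big(\frac{a|y|^2}N,\frac{|x|^2}N\Big)\langle\ell,x\rangle.$$

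Order the coordinates as $y_1,\dots,y_N,x,y_{N+1},\dots,y_{2N}$.

Let $N\to\infty$ with $j$ fixed. The Hessian of the last term has operator norm $O(N^{-1/2})$, so (A) holds for large $N$. Under the product of $N(0,I/a)$ and $\mu$, the factor $\exp(\chi\langle\ell,x\rangle)$ tends to $1$ in probability and is dominated by $e^{|\ell||x|}$. The new target is therefore within $o(1)$ of this product.

In the first sweep, $y_1,\dots,y_N$ are independent Gaussians, because $x=0$. Thus $a|y|^2/N\to1$ in probability at the time when $x$ is updated. With probability tending to one, $\chi=1$ on a ball $|x|\le c\sqrt N$ at that time. By the tail bound in Lemma 2.2, the law of the new $x$ tends to $\pi_j$ in total variation.

In each $y_k$ the potential is even, with second derivative $a+O(N^{-1/2})$. Every draw of a $y_k$ therefore has conditional second moment $1/a+o(1)$ and bounded fourth moment. Apply the martingale maximal inequality to the partial sums of the $y_k^2$ in each sweep. With probability tending to one, $a|y|^2/N$ stays above $3/2$ throughout the sweeps $2,\dots,jn_j$, even when the coordinate being updated is omitted from the sum.

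On this event $\chi$ vanishes on all the lines used, so the updates are those for the product target. Those updates make $y$ exactly Gaussian and independent of $x$. For $N$ large we obtain

$$\big|D_0(n)-\|\pi_jP^{n-1}-\mu\|\big|\le1/j,\qquad 2\le n\le jn_j.$$

The result follows from Corollary 3.4(ii). The shift by one sweep is harmless, because the distance is monotone in time and $t$ is not an atom. ∎

## 4. CONSTRUCTION OF THE EXAMPLES

Put $a=(\kappa+1)/2$, $b=(\kappa-1)/2$, and $V_0(x)=a|x|^2/2$. Call a $C^1$ function $W$ *admissible* if $\nabla(W-V_0)$ is $b$-Lipschitz. For smooth $W$ this means $I\le\nabla^2W\le\kappa I$. Say that $W$ has *margin* $s\in(0,b)$ if that gradient is $(b-s)$-Lipschitz.

**LEMMA 4.1.** *There is $K=K(s,\kappa)>1$ with the following property. Let $W$ have margin $s$, let $Q$ be admissible, and suppose that $|\nabla Q(p)-\nabla W(p)|\le r$. Then some admissible function equals $Q$ plus a constant on $B(p,r)$, and equals $W$ outside $B(p,Kr)$.*

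*Proof.* Put $f=W-V_0$ and $g=Q-V_0$, and adjust $g$ by a constant so that $g(p)=f(p)$. On $B(p,r)$ we have $|\nabla g-\nabla f|\le Cr$ and $|g-f|\le Cr^2$. Prescribe the values and gradients of $g$ on this ball, and those of $f$ outside $B(p,Kr)$.

By Theorem A2, condition (W) holds for two points in the same piece. Now let $x$ be in the inner piece and $y$ in the outer one. The data of $f$ satisfy (W), in either order, with $s|x-y|^2/4$ to spare. Replacing the data at $x$ by those of $g$ changes the inequality by at most $C(r^2+r|x-y|)$. Since $|x-y|\ge(K-1)r$, condition (W) persists if $K$ is large. Theorem A2 provides the extension. ∎

Admissibility is a local property, so such modifications can be made simultaneously in disjoint balls.

*Proof of Theorem 3.3.* For each $j\ge2$ we modify $V_0$ in an annulus. The outer part of the modification amplifies the noise. The inner part contains a slow orbit. The middle part sends the chain to a point of that orbit, chosen according to the amplified noise. Constants may now depend on $\kappa_0$.

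Let $G$ be standard normal. For each $j$ choose finitely many disjoint closed intervals $I_0,I_1,\dots$ in $[-j,j]$, with $0\in I_0$, and numbers $\beta_1,\beta_2,\dots\in[0,1]$, such that

$$\sum_\alpha P(G\in I_\alpha)\,\delta_{\beta_\alpha}\to\nu\quad\text{weakly as }j\to\infty. \tag{4.1}$$

Here $\delta_{\beta_\alpha}$ is a point mass and $\beta_0$ is the given number. The interval $I_0$ may be taken arbitrarily short. In Steps 1–3, $j$ is fixed and $n$ is large.

*Step 1. The amplifier.* Let $N=dn$. For $1\le i\le d$ put $H_i=aI$. For $d<i\le N$, let $H_i$ be the matrix of Lemma 2.1 for the coordinate $k(i)$ and the unit vector

$$v=\rho\sum_{l=1}^{d-1}\lambda^{-l}e_{k(i-l)}.$$

Quadratic potentials with these Hessians produce the Gaussian recursion

$$Z_i=\zeta_i\quad(1\le i\le d),\qquad Z_i=\rho^2\sum_{l=1}^{d-1}\lambda^{-l}Z_{i-l}+\zeta_i\quad(d<i\le N). \tag{4.2}$$

The $\zeta_i$ are independent centered Gaussians, of variance $1/a$ for $i\le d$ and $1/h$ afterwards. Put $\sigma^2=EZ_N^2$.

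For $i>d$, the coefficient of $\zeta_i$ in $Z_{i+t}$ is $\lambda^tA_t$. Here $A_0=1$, $A_t=0$ for $t<0$, and

$$A_t=\sum_{l=1}^{d-1}\rho^2\lambda^{-2l}A_{t-l},\qquad t\ge1.$$

The weights are positive and sum to $1$. Hence $A_t\ge\min(A_0,\dots,A_{d-2})>0$ for all $t\ge0$, and $\sigma^2\ge c\sum_{t=0}^{N-d-1}\lambda^{2t}$.

The proof of Lemma 2.3 applies to (4.2). Moreover, for $i>d$, each coefficient in $Z_i$ is at least $\rho^2/\lambda$ times the corresponding coefficient in $Z_{i-1}$, and all coefficients are nonnegative. Together these facts give

$$\sigma\ge ch_n,\qquad EZ_i^2\le Cs_n^2\quad(1\le i\le N),\qquad EZ_{N-l}^2\le C\sigma^2\quad(0\le l<d). \tag{4.3}$$

We now choose an orbit to carry these Hessians. Let $K$ be the constant of Lemma 4.1 for the margin $b/2$. Fix $\omega>0$ with $\omega\le1/(4d)$ and $Ka\omega\le1/4$. Put $w_i=s_n^2\omega^{i-N}$ for $0\le i\le N$, and

$$y_i=w_{i+d-1}\quad(1-d\le i\le N-d+1),\qquad y_i=0\quad(N-d+1<i<N),\qquad y_N=2j\sigma.$$

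Define

$$p_i=\sum_{l=0}^{d-1}y_{i-l}\,e_{k(i-l)},\qquad 0\le i\le N,$$

and let $x_j=p_0$. The points $p_{i-1}$ and $p_i$ differ only in the coordinate $k(i)$. One coordinate of $p_i$ equals $w_i$, and for large $n$ the others are at most $\omega w_i$. Thus $w_i\le|p_i|\le2w_i$.

For $1\le i\le N$, let $Q_i$ be quadratic with Hessian $H_i$ and

$$\nabla Q_i(p_i)=ap_i-ay_ie_{k(i)}.$$

Then $\partial_{k(i)}Q_i(p_i)=0$. By Lemma 4.1 we can insert $Q_i$ into $V_0$ on $B(p_i,r_i)$, where $r_i=a\omega w_i$. The modification takes place in the shell $\frac34w_i\le|x|\le\frac94w_i$, and these shells are disjoint.

*Step 2. The slow orbit.* Put $L=\lfloor(1-1/j)L_n\rfloor$. By (2.4), there is a potential $W$ satisfying (A) with constant $\kappa_0$ whose descent has successive states $u_0\ne0,u_1,\dots,u_{dL}$ with

$$W(u_{dL})\ge\tfrac14\gamma_0^{2L}W(u_0).$$

Multiply $W$ by a fixed number in $(1,\kappa/\kappa_0)$. This preserves the orbit and gives $W$ a margin independent of $n$. Replacing $W$ by $R^2W(\cdot/R)$, we may also assume that $|u_{dL}|=L^3$. Then

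$$cL^3\le|u_i|\le C\gamma_0^{-L}L^3=o(\sigma). \tag{4.4}$$

We make this orbit stable by changing the Hessian to $aI$ near $u_1,\dots,u_{dL}$. Some of these points may be very close, so we first group them. By Lemma 2.4 and the Lipschitz property of $\sqrt W$,

$$|u_i-u_{i'}|\ge cL^3\qquad\text{if }|i-i'|\ge d. \tag{4.5}$$

Join two indices when their points are within $L^2$ of each other. A connected set of $d+1$ indices would contradict (4.5). Each component therefore has at most $d$ indices, and its points have diameter at most $dL^2$. By (4.5) again, the coordinates $k(i)$ within a component are distinct.

Let $K'$ be $2\kappa\sqrt d$ times the constant of Lemma 4.1 for $W$. For each component, choose $r$ among the numbers $L(4K')^l$, $0\le l\le d^2$, so that none of its pairwise distances lies in $(r,4K'r]$. The component then splits into classes of diameter at most $r$, at mutual distances greater than $4K'r$.

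In each class pick a point $p$. Since the $k(i)$ in the class are distinct, there is a quadratic $Q$ with Hessian $aI$ such that $\partial_{k(i)}Q(u_i)=0$ for every $i$ in the class, and $\partial_kQ(p)=\partial_kW(p)$ for the remaining $k$. As $\partial_{k(i)}W(u_i)=0$, we have

$$|\nabla Q(p)-\nabla W(p)|\le2\kappa\sqrt d\,r.$$

Insert $Q$ into $W$ on $B(p,2\kappa\sqrt d\,r)$. This changes $W$ only in $B(p,K'r)$. These balls are disjoint, because $r\le CL$ and different components are more than $L^2$ apart. Also insert $V_0$ into $W$ on $B(0,L^2)$. By (4.4), this does not interfere with the other changes.

Finally, insert the resulting admissible function into $V_0$ on $B(0,2\max_i|u_i|)$. We obtain a modification of $V_0$ within a ball of radius $o(\sigma)$. For $1\le i\le dL$, its Hessian is $aI$ on $B(u_i,L)$, and its derivative in the direction $e_{k(i)}$ vanishes at $u_i$.

*Step 3. The switch.* Put $l_\alpha=\lfloor\beta_\alpha(L-1)\rfloor$. Let $z_\alpha$ be the point $u_{d(L-l_\alpha)}$ with its last coordinate replaced by $0$. Choose smooth functions $\chi_\alpha$, independent of $n$, with disjoint compact supports in $\{x_d>j/2\}$, such that $\chi_\alpha=1$ near the box

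$$\mathcal B_\alpha=[-j,j]^{d-1}\times(2j+I_\alpha).$$

Add to $V_0$ the function

$$-a\sum_\alpha\chi_\alpha(x/\sigma)\langle z_\alpha,x\rangle.$$

Its Hessian is bounded by $C(j)\max_\alpha|z_\alpha|/\sigma=o(1)$, so the result is admissible. Near $\sigma\mathcal B_\alpha$ the potential is $V_0-a\langle z_\alpha,\cdot\rangle$.

*Step 4. The potential.* The three modifications lie at distances at least $\frac34s_n^2$, of order $\sigma$, and $o(\sigma)$ from the origin. They are disjoint for large $n$. Let $f_j$ be their sum, adjusted by a constant so that it vanishes on $B(0,L^2)$. Its gradient is supported in a bounded annulus whose inner radius tends to infinity with $n$.

Choose $n=n_j$ successively, so that these annuli are disjoint and the errors below that vanish as $n\to\infty$ are at most $1/j$. Let

$$V=V_0+\eta*\sum_jf_j,$$

where $\eta$ is a smooth even probability density supported in the unit ball. Then $V$ satisfies (A). Convolution with $\eta$ changes a quadratic only by a constant. The local descriptions in Steps 1–3 therefore remain valid, on regions smaller by one unit.

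*Step 5. The motion of the chain.* A critical point of $V$ on a line is its minimizer on the whole line. The local descriptions thus determine $\phi_k$, whatever other regions the line crosses.

Suppose that before update $i\le N$ the coordinates other than $k(i)$ are within distance $r_i/(4+4\rho)$ of those of $p_i$. The minimizer of $Q_i$ on the line is then within $r_i/4$ of $p_i$. By Lemma 2.2, the new deviation from $p_i$ can be coupled with (4.2), with failure probability at most $Ce^{-cr_i^2}$.

The ratio $r_d/|p_0|$ is bounded below. We may therefore fix $c_0<1/2$, independently of $j$, with $c_0|p_0|\le r_d/(8+8\rho)$. Start anywhere in $B(x_j,c_0|x_j|)$. The first sweep erases the initial deviation, since its Hessians are $aI$. By (4.3) and Chebyshev's inequality, the coupling succeeds through update $N$ except with probability

$$C\sum_{i=1}^N\big(s_n^2/r_i^2+e^{-cr_i^2}\big)=O(s_n^{-2}).$$

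Write $G=Z_N/\sigma$. After $n$ sweeps the last coordinate is $\sigma(2j+G)$. By (4.3), the coordinates $2,\dots,d-1$ lie in $[-j\sigma,j\sigma]$ except with probability $C/j^2$. By (4.1), $G$ belongs to some $I_\alpha$ with probability tending to one. By Lemma 2.2, the next $dL$ errors $\xi_i$ are all at most $L/(2\sqrt d)$ in absolute value, also with probability tending to one.

Assume these events. The next $d-1$ updates have their minimizers in $\sigma\mathcal B_\alpha$. They set the first $d-1$ coordinates to those of $z_\alpha$, up to the errors $\xi_i$. The line of the following update passes within $L/2$ of $u_{d(L-l_\alpha)}$.

From then on, Step 2 shows inductively that each minimizing coordinate equals the corresponding coordinate of the slow orbit. The errors do not accumulate, and the chain follows that orbit to its end within distance $L/2$.

Put $S_j=n+1+l_\alpha$, and define it arbitrarily on the exceptional event. With probability tending to one,

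$$|X^{(t)}|\ge cL^3\quad(0\le t\le S_j),\qquad |X^{(S_j)}|\le2L^3. \tag{4.6}$$

By (4.1), $(S_j-n_j)/L_{n_j}$ converges in law to $\nu$.

*Step 6. Conclusion.* The first part of (4.6) gives

$$\|\pi_jP^{m_j}-\mu\|\ge P(S_j\ge m_j)-\mu(|x|\ge cL^3)-o(1).$$

For the opposite bound, apply the strong Markov property at the first entrance into $B(0,2L^3)$. Lemma 2.5(ii) gives

$$\|\pi_jP^{m_j}-\mu\|\le P(S_j>m_j-\sqrt L)+CL^3e^{-c\sqrt L}+o(1).$$

These two inequalities prove (i).

The descent from $x_j$ follows the same route with all errors zero, and so with $G=0\in I_0$. It reaches $u_{dL}$ at sweep $n+1+l_0$, and the unit ball $O(\log L)$ sweeps later. This proves (ii).

Finally, $Z_i=\lambda^i$ solves the homogeneous recursion in (4.2). For $l<n_j$, the derivative of $\Psi^l$ at the last $d-1$ coordinates of $p_d$ therefore has the eigenvalue $\Lambda^l$. Since $n_j\to\infty$, this proves (iii). ∎

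## APPENDIX

We state the three published results used above.

**THEOREM A1** (Harris's theorem, in the form of [7]). *Let $P$ be a Markov kernel and $U\ge0$ a measurable function with $PU\le\theta U+B$, where $0<\theta<1$. Suppose that $P(x,\cdot)\ge\delta\pi(\cdot)$ whenever $U(x)\le R$, for some probability measure $\pi$, some $\delta>0$, and some $R>2B/(1-\theta)$. Then $P$ has a unique invariant probability $\mu$, and*

$$\|P^n(x,\cdot)-\mu\|\le C(1+U(x))e^{-cn},$$

*where $c,C>0$ depend only on $\theta,B,\delta,R$.*

**THEOREM A2** (Wells [16], Le Gruyer [9]). *Let $S\subset R^d$, $f:S\to R$, $g:S\to R^d$, and $b>0$. There is a $C^1$ function $F$ on $R^d$, with $b$-Lipschitz gradient, such that $F=f$ and $\nabla F=g$ on $S$, if and only if for all $x,y\in S$*

$$f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\frac b4|x-y|^2-\frac1{4b}|g(x)-g(y)|^2. \tag{W}$$

**THEOREM A3** (de Klerk, Glineur and Taylor [5]). *If $V$ satisfies* (A) *and $y$ minimizes $V$ on the line through $x$ in the direction $\nabla V(x)$, then*

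$$V(y)\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2V(x).$$

## REFERENCES

1. Y. Amit and U. Grenander, Comparing sweep strategies for stochastic relaxation, *J. Multivariate Anal.* **37** (1991), 197–222.
2. F. Ascolani, H. Lavenant, and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
3. G. Barrera and M. Jara, Thermalisation for small random perturbations of dynamical systems, *Ann. Appl. Probab.* **30** (2020), 1164–1208.
4. P. Caputo, C. Labbé, and H. Lacoin, Spectral gap and cutoff phenomenon for the Gibbs sampler of $\nabla\varphi$ interfaces with convex potential, arXiv:2007.10108.
5. E. de Klerk, F. Glineur, and A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.* **11** (2017), 1185–1199.
6. A. Goyal, G. Deligiannidis, and N. Kantas, Mixing time bounds for the Gibbs sampler under isoperimetry, arXiv:2506.22258.
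7. M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, *in* "Seminar on Stochastic Analysis, Random Fields and Applications VI," pp. 109–117, Birkhäuser, Basel, 2011.
8. C.-R. Hwang and S.-J. Sheu, On the geometrical convergence of Gibbs sampler in $R^d$, *J. Multivariate Anal.* **66** (1998), 22–37.
9. E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.* **19** (2009), 1101–1118.
10. D. A. Levin and Y. Peres, "Markov Chains and Mixing Times," 2nd ed., Amer. Math. Soc., Providence, 2017.
11. F. Pedrotti and J. Salez, A transport approach to the cutoff phenomenon, arXiv:2509.08560.
12. G. O. Roberts and S. K. Sahu, Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *J. Roy. Statist. Soc. Ser. B* **59** (1997), 291–317.
13. J. Salez, Cutoff for non-negatively curved diffusion processes, arXiv:2501.01304.
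14. A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* **161** (2017), 307–345.
15. N.-Y. Wang and L. Wu, Convergence rate and concentration inequalities for Gibbs sampling in high dimension, *Bernoulli* **20** (2014), 1698–1716.
16. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.* **8** (1973), 135–152.
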